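\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{How Deep Can the Minority Hide?\\ First-Order Regret with Expert Advice under Any Finite Feedback,\\ With and Without Knowledge of $L^*$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
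\maketitle

\begin{abstract}
A first-order regret bound scales with the loss $L^*$ of the best expert instead of the horizon. Allen-Zhu, Bubeck and Li obtained the rate $\sqrt{L^*}$ for contextual bandits, where earlier arguments stopped at $(L^*)^{2/3}$. We determine the optimal first-order regret with expert advice for every finite feedback model. Worst-case regret has only the exponents $1$, $2/3$ and $1/2$. First-order regret has infinitely many, and they are exactly
\[
1,\quad \tfrac23,\quad \tfrac47,\quad \tfrac8{15},\quad \tfrac{16}{31},\quad\dots,\quad \tfrac12 .
\]
The exponent of a game is given by a \emph{depth} that can be computed by linear programming, and our upper and lower bounds match up to constants depending on the game. We also find the optimal exponent of every game when $L^*$ is not known in advance. It belongs to the same list but can be any larger member of it, so that not knowing $L^*$ can raise the regret from $\sqrt{L^*}$ to $L^*$.
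\end{abstract}

\section{Introduction}

Partial monitoring with expert advice is the contextual bandit problem with arbitrary feedback. A \emph{game} has $K$ actions, $d$ outcomes and finitely many signals. It is given by loss vectors $\ell_a\in[0,1]^d$ and signal probabilities $S_{a\sigma}\in[0,1]^d$ with $\sum_\sigma S_{a\sigma}=\one$, all known to the player. There is a set $E$ of $N\ge3$ experts. Round $t=1,\dots,T$ goes as follows.
\begin{itemize}
\item The adversary, who sees past actions and signals and may randomize, picks an advice $\xi_t^e\in[K]$ for each $e\in E$ and a hidden outcome $x_t\in[d]$.
\item The player sees the advice and draws an action $a_t$.
\item The player loses $\ell_{a_t}(x_t)$. It observes only a signal $\sigma_t$, equal to $\sigma$ with probability $S_{a_t\sigma}(x_t)$.
\end{itemize}
The loss of the best expert and the regret are
\[
L_T^*=\min_{e\in E}\E\sum_{t=1}^T\ell_{\xi_t^e}(x_t),\qquad R_T=\E\sum_{t=1}^T\ell_{a_t}(x_t)-L_T^* .
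\]
We exclude the trivial games, in which one action is optimal for all outcomes.

Against a fixed action, the worst-case regret of a game is of order $\sqrt T$, $T^{2/3}$ or $T$ \cite{BFPRS14,LS19a}. Contextual versions are studied in \cite{BQJZ26}. A first-order bound replaces $T$ by $L_T^*$. Whether this can be done for bandits with expert advice was an open problem \cite{AKLLS17}, solved by Allen-Zhu, Bubeck and Li \cite{ABL18}. Their main difficulty was the loss of actions recommended by a small minority of the experts. First-order bounds are also known with regression oracles \cite{FK21} and for feedback graphs \cite{LST18,LLZ20,ZZLM26}. They fail for weakly observable graphs \cite{LLZ20} and for apple tasting with many experts \cite{HLL00}.

It is natural to ask which feedback allows a first-order bound with expert advice, whether the minority can really change the rate, and whether it matters that $L_T^*$ is known, as it is in \cite{ABL18}. We answer these questions for all finite games. Section~\ref{sec:depth} defines two depths $k,k^\circ\in\{0,1,\dots,\infty\}$ of a game, and a condition under which we call the game \emph{horizon-dependent}. Put
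\[
\alpha_k=\frac1{2-2^{-k}},\qquad\text{so that}\quad \alpha_0=1,\ \ \alpha_1=\tfrac23,\ \ \alpha_2=\tfrac47,\ \dots,\ \ \alpha_\infty=\tfrac12 .
\]
The positive constants $c,C$ below depend only on the game.

\begin{theorem}[Known $L^*$]\label{th:known}
Let $n=\log N$.
\begin{enumerate}
\item[(a)] Suppose that the game is not horizon-dependent. For all $T$ and $N$, a player who is given $L^*\ge L_T^*$ can ensure
\[
R_T\le C\big((L^*)^{\alpha_k}\,n^{1-\alpha_k}+n\big).
\]
If $C\le n\le L^*\le N^c$, there is a horizon $T\le N$ at which every player has $R_T\ge c\,(L^*)^{\alpha_k}n^{1-\alpha_k}$ against some adversary with $L_T^*\le L^*$.
\item[(b)] Suppose that the game is horizon-dependent. If $n\ge C$ and $Cn\le T\le N^c$, every player has $R_T\ge c\,n\,(T/n)^c$ against some adversary with $L_T^*=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Unknown $L^*$]\label{th:unknown}
Suppose that the game is not horizon-dependent, and let $n=\log(NT)$. A player who is given only $T$ and $N$ can ensure, against every adversary,
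\[
R_T\le C\big((L_T^*)^{\alpha_{k^\circ}}\,n^{1-\alpha_{k^\circ}}+n\big).
\]
For $\alpha<\alpha_{k^\circ}$, no such player ensures $R_T\le(1+L_T^*)^{\alpha}\,\mathrm{poly}(n)$ for all $T$, $N$ and all adversaries.
\end{theorem}

\begin{theorem}[All rates occur]\label{th:all}
Every pair $0\le k^\circ\le k\le\infty$ occurs in a game that has deterministic signals and is not horizon-dependent. If $k\ge1$, the game can be chosen to have worst-case regret $O(\sqrt{T\log N})$.
\end{theorem}

In particular the rate $(L^*)^{2/3}$, which \cite{ABL18} overcame for bandits, is optimal in some games that are as easy as bandits in the worst case. We do not track the dependence of the constants on the game, so we do not recover the factor $\sqrt K$ of \cite{ABL18}. Our players come from the minimax theorem, and we make no claim about their running time.

The proofs use several known ideas. The upper bounds follow the information-theoretic method of \cite{RV16}, carried to adversarial problems in \cite{BDKP15,LS19b}. One-round inequalities sensitive to the size of the loss appear in \cite{BS20,FK21}. Lattimore \cite{Lat22} derived lower bounds from the information ratio. He found further worst-case exponents for infinite games, and the exponent $4/7$ for Rustichini's notion of regret. Our random experts adapt the soft-covering argument of \cite{HV93}. The repeated square roots behind $2^{-k}$ resemble those in Sturm's error bounds for semidefinite programs \cite{Stu00}.

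\section{The Depth of a Game}\label{sec:depth}

For $u\in\R_+^d$ we write $\ell_au$ for the inner product and $|u|$ for the total mass. Let $V(u)=\min_a\ell_au$ and $\gap_b(u)=\ell_bu-V(u)$. Action $b$ is \emph{optimal at} $u$ if $\gap_b(u)=0$. Its \emph{zero set} is $Z_b=\{x:\ell_b(x)=0\}$. An \emph{observation} of $b$ is a pair $o=(b,\sigma)$, and $S_o=S_{b\sigma}$.

As usual, $a$ is \emph{Pareto} if at some strictly positive vector $\omega$ all optimal actions have loss vector $\ell_a$. Pareto actions $a,a'$ with $\ell_a\neq\ell_{a'}$ are \emph{neighbors} if at some strictly positive $\omega$ the optimal actions are exactly those with loss vector in the segment $[\ell_a,\ell_{a'}]$. In both cases we call $\omega$ a \emph{witness}.

\subsection{Usable actions}

A \emph{base} $P$ is a single Pareto action or a pair of neighbors. Let $\ell_P$ be the average of its loss vectors and $Z_P=\bigcap_{a\in P}Z_a$. An action is \emph{local} if its loss vector lies in the convex hull of $\{\ell_a:a\in P\}$. An observation $o$ is \emph{quiet} if $S_o$ vanishes on $Z_P$. Receiving a quiet observation thus proves that $\ell_P(x_t)>0$.

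\begin{definition}
Let $\cA(P)=\{b:\ell_b=0\text{ on }Z_P\}$. An outcome $x$ is \emph{silent} for a set $\cB$ of actions if $S_o(x)=0$ for all quiet observations of actions in $\cB$. The set $\cB$ is \emph{auditable} if there is a probability vector $\pi$ with support exactly $\cB$ such that
\[
\textstyle\sum_b\pi_b\ell_b(x)\le\ell_P(x)\quad\text{for every $x$ that is silent for $\cB$.}
\]
Let $\cA^\circ(P)$ be the largest auditable set.
\end{definition}

A union of auditable sets is auditable, by averaging the vectors $\pi$, so $\cA^\circ(P)$ exists. The local actions form an auditable set, and all outcomes in $Z_P$ are silent. Hence
\[
\{\text{local actions}\}\subseteq\cA^\circ(P)\subseteq\cA(P).
\]
In words, exploring in $\cA(P)$ costs at most a multiple of the loss of $P$. Exploring in $\cA^\circ(P)$ has a cost that the player can also bound from its own observations. From now on $\cU$ stands for either $\cA$ or $\cA^\circ$.

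\subsection{Ties and minorities}

\begin{definition}
The \emph{tie depth} of a pair of neighbors $P=\{a,a'\}$ is $\infty$ if $\ell_a-\ell_{a'}$ is spanned by the vectors $S_o$ of the quiet observations of local actions. Otherwise it is $1$ if $\ell_a-\ell_{a'}$ is spanned by those of actions in $\cU(P)$, and $0$ if not.
\end{definition}

Next fix a Pareto action $a$, the advice of the majority, and any action $a'$, the advice of the minority. Take the base $\{a\}$, put $g=\ell_a-\ell_{a'}$, and let $\cO$ be the set of observations of actions in $\cU(\{a\})$.

\begin{definition}
A \emph{move} is a pair $u,v\in\R_+^d$ with $|u|=|v|$, $\ell_au=0$ and $gv\ge0$. It is \emph{lossless} if $\ell_av=0$, and \emph{profitable} if $gv>0$. It \emph{masks} $o\in\cO$ if $S_ou>0$, and it is \emph{seen by} $o\in\cO$ if $S_ou\ne S_ov$. It is \emph{hidden by} $M\subseteq\cO$ if every observation in $\cO$ that sees it belongs to $M$.
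\end{definition}

\begin{definition}
Start from $M=\emptyset$ and repeatedly add all observations masked by lossless moves hidden by $M$. Call the final set $M_0$. For $j\ge0$ let
\[
M_{j+1}=M_j\cup\{o\in\cO:\ o\text{ belongs to a non-local action and is masked by a move hidden by }M_j\}.
\]
The \emph{minority depth} of $(a,a')$ is the least $j$ such that $M_j$ hides a profitable move, or $\infty$ if there is none.
\end{definition}

\begin{definition}
The \emph{depth} of the game is the minimum of all tie depths and minority depths. It is denoted by $k$ when $\cU=\cA$ and by $k^\circ$ when $\cU=\cA^\circ$.

The game is \emph{horizon-dependent} if, with $\cU=\cA$, there is a pair $(a,a')$ such that $Z_a$ is maximal among the zero sets and $M_0$ hides a profitable move with $\ell_{a'}v=0$.
\end{definition}

A horizon-dependent game has $k=0$. Each step in these definitions is a linear feasibility problem. For $\cA^\circ$ this is shown at the start of Section~\ref{sec:unknown}.

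\begin{example}\label{ex:bandit}
Suppose that the signal of $a$ determines its loss. The observations of $a$ that report a positive loss are quiet, are never masked, and have $\ell_a$ in their span. So every move hidden by some $M_j$ has $\ell_av=0$, and every pair $(a,a')$ has minority depth $\infty$. If all actions have this property, as for bandits, then $k=k^\circ=\infty$.
\end{example}

\begin{example}\label{ex:positive}
If all losses are positive, then all observations are quiet and there are no nonzero moves. So $k=k^\circ$ is $\infty$ for locally observable games, $1$ for the other globally observable games, and $0$ for the rest. Here $L_T^*$ is of order $T$, and we obtain the three classical exponents.
\end{example}

\begin{example}
Take a feedback graph with losses in $\{0,1\}^K$, in which some action $a$ has no self-loop. Then $Z_a$ is maximal and $\cA(\{a\})=\{a\}$. No observation of $a$ sees the move from the zero loss vector to the $a$-th unit vector, so the game is horizon-dependent. With expert advice, a graph therefore has a first-order bound if and only if it has all self-loops. Against a fixed action, strong observability is enough \cite{LLZ20}.
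\end{example}

\subsection{Informal description}

Suppose that the best expert advises $a$ in almost all rounds and dissents with $a'$ in a few. A move describes outcomes that follow $u$ in ordinary rounds and $v$ in dissenting rounds. Some expert dissents in every round, so the player cannot tell which rounds matter. Actions outside $\cA(\{a\})$ are then too expensive to try.

Since $\ell_au=0$, a move is charged to $L^*$ only in the few dissenting rounds. Yet it adds noise, in all rounds, to the observations that it masks. Measure the size of a move by its number of dissenting rounds divided by $L^*$, and suppose that the player aims at regret $r\log N$. Then noise of size $t$ conceals a move of size $\sqrt{t/r}$, which in turn conceals a smaller one. This gives the sizes
\[
1,\quad r^{-1/2},\quad r^{-3/4},\quad\dots,\quad r^{2^{-k}-1}.
\]
The last move is profitable. Solving $r^{2^{-k}-1}L^*=r\log N$ gives the exponent $\alpha_k$.

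\section{Preliminaries}

The symbols $\lesssim,\gtrsim,\asymp$ hide factors that depend only on the game. For $u,v\in\R_+^d$ let
\[
\textstyle H_b(u,v)=\sum_\sigma\big(\sqrt{S_{b\sigma}u}-\sqrt{S_{b\sigma}v}\big)^2 .
\]
This function is jointly convex and homogeneous of degree one, and its square root satisfies the triangle inequality. For probability vectors it is at most the Kullback--Leibler divergence between the two signal laws. For $o=(b,\sigma)$ and $H_b=H_b(u,v)$ we have
\begin{equation}\label{eq:hel}
|S_o(v-u)|\le2\sqrt{S_ou\cdot H_b}+H_b,\qquad S_ov\le2S_ou+2H_b .
\end{equation}

The first lemma is standard in partial monitoring; compare \cite{LS19b}.

\begin{lemma}\label{lem:path}
At every $u\in\R_+^d$ some Pareto action $a$ is optimal. For any such $a$ and any $v\in\R_+^d$ there is a list of at most $K$ actions that starts with $a$ and ends with an action optimal at $v$, in which consecutive actions are neighbors and each action is optimal somewhere on $[u,v]$.
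\end{lemma}

\begin{proof}
Consider the distinct hyperplanes $(\ell_b-\ell_{b'})^\perp$. An action optimal at a strictly positive point outside them is Pareto, and the first claim follows by taking limits. Next choose strictly positive $u',v'$ near $u,v$, with $\ell_a$ the only optimal loss vector at $u'$. This is possible by adding a small multiple of a witness to $u$. For a generic choice, $u'$ and $v'$ lie on no hyperplane and each point of $[u',v']$ lies on at most one. Where the optimal loss vector changes, all optimal loss vectors therefore lie on a line. The ones optimal just before and just after are the two extremes, so they belong to neighbors. Each loss vector is optimal on an interval, so at most $K$ occur. Let $(u',v')\to(u,v)$ along a sequence on which the list is constant.
\end{proof}

We now reduce the upper bounds to one round. A \emph{belief} is a finite family of hypotheses $h$. Each has a probability $q_h>0$, an outcome law $\nu_h$ and a \emph{rate} $r_h\ge1$, and $\sum_hq_h=1$. Put $\nu=\sum_hq_h\nu_h$ and $\Delta_b=\sum_hq_h\gap_b(\nu_h)$. The belief is \emph{anchored} if the hypotheses of smallest rate have total probability at least $1/2$. Given a nonincreasing function $\eps(\cdot)\ge0$, call action $b$ \emph{good} if
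\begin{equation}\label{eq:good}
\Delta_b\le\sum_hq_h\big[\eps(r_h)V(\nu_h)+r_hH_b(\nu_h,\nu)\big].
\end{equation}

\begin{lemma}\label{lem:reduce}
(a) If every belief with all rates equal to $r$ has a good action, then some player ensures $R_T\le\eps(r)L_T^*+r\log N$.

(b) If every anchored belief with rates at least $r_0$ has a good action, then one player ensures $R_T\le\eps(r_j)L_T^*+O(r_j\log(NT))$ for all the rates $r_j=2^jr_0$, $0\le j\le\lceil\log_2T\rceil$.
\end{lemma}

\begin{proof}
We prove (b). There are finitely many deterministic players and adversaries. By the minimax theorem, it suffices to fix a prior on triples consisting of a deterministic adversary, an expert $e^*$ and an index $J$, and to find a player with
\begin{equation}\label{eq:bayes}
\E\sum_t\big[\ell_{a_t}(x_t)-(1+\eps(r_J))\,\ell_{\xi_t^{e^*}}(x_t)\big]\le O(\log(NT))\,\E\, r_J .
\end{equation}
Let $\cF_t$ be what the player has seen when it chooses $a_t$. Let $i_t$ be the least $i$ with $\PP(J\le i\mid\cF_t)\ge1/2$. Take as hypotheses the values $(e,j)$ of $(e^*,\max(J,i_t))$, with rate $r_j$, with their conditional probabilities, and with the corresponding conditional laws of $x_t$. This belief is anchored. Let $a_t$ be a good action. For $h=(e,j)$ we have $V(\nu_h)\le\ell_{\xi_t^e}\nu_h$, and $\eps$ is nonincreasing. So the $t$-th term of \eqref{eq:bayes} has conditional mean at most $\sum_hq_hr_hH_{a_t}(\nu_h,\nu)$.

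Let $\varphi(\rho)=\rho\log(1/\rho)$. For an event $F$ determined by $(e^*,J)$, let $\rho_t=\PP(F\mid\cF_t)$ and let $\nu_F$ be the law of $x_t$ given $\cF_t$ and $F$. By Bayes' rule, observing $\sigma_t$ lowers the mean of $\varphi(\rho_t)$ by $\rho_t$ times the divergence between the signal laws under $\nu_F$ and $\nu$. By concavity, observing the next advice can only lower it further. Hence
\[
\rho_tH_{a_t}(\nu_F,\nu)\le\varphi(\rho_t)-\E[\varphi(\rho_{t+1})\mid\cF_t].
\]
We sum this over $t$ for the two kinds of hypotheses.
\begin{itemize}
\item The events $\{e^*=e,J=j\}$ contribute at most $\sum_jr_j[\PP(J=j)\log N+\varphi(\PP(J=j))]$. Since $\varphi(\rho)\le2j\rho+\exp(-2j)$, this is $O(\log(NT))\,\E\, r_J$.
\item The events $\{e^*=e,J\le i\}$ are used only when $i_t=i$. At the first such round $\PP(J\ge i\mid\cF_t)\ge1/2$, so such a round exists with probability at most $2\PP(J\ge i)$. Summing from that round on, these events contribute at most $\sum_i2r_i\PP(J\ge i)(\log N+1)\le4(\log N+1)\E\, r_J$.
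\end{itemize}
This proves \eqref{eq:bayes}. For (a), the hypotheses are the events $\{e^*=e\}$, and the same sum is at most $r\log N$.
\end{proof}

\section{Games with Two Pareto Actions}

This section proves Theorem~\ref{th:all} and shows the definitions at work. Fix $m\ge1$ and $0\le m^\circ\le m$. Action $a$ has a single signal, and action $a'$ reveals the outcome. The outcomes and losses are as follows.
\[
\begin{array}{c|ccccc}
&\text{idle}&x_0,\dots,x_{m-1}&x_m&y_0,\dots,y_{m-1}&z,\ z'\\\hline
\ell_a&0&0&1&1&1/2\\
\ell_{a'}&0&1&0&1&1/2
\end{array}
\]
The other actions are \emph{probes}. The probe of a set $Q$ reports whether the outcome is in $Q$, is $z$, or is neither. It has the losses of $a$, except that an \emph{overt} probe loses $1$ on $z$ and a \emph{covert} probe loses $1$ on $z'$. For $0\le j<m$ we include the probes of
\[
Q_j=\{x_j,y_j\}\qquad\text{and}\qquad Q_j'=\{x_j,y_j,x_{j+1}\}.
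\]
The probe of $Q_j'$ is covert if $j<m-m^\circ$. All the others are overt.

\begin{lemma}\label{lem:ladder}
This game has $k=m$ and $k^\circ=m^\circ$. If a covert probe of $\{x_m\}$ is added, then $k=\infty$ and $k^\circ=m^\circ$.
\end{lemma}

\begin{proof}
The Pareto actions are $a$ and $a'$. Since $a'$ reveals the outcome, the tie depth is $\infty$, and so is every minority depth with majority $a'$ (Example~\ref{ex:bandit}). A probe never loses less than $a$. Only the pair $(a,a')$ remains, and for it $gv=v(x_m)-\sum_{j<m}v(x_j)$.

The set $\cA(\{a\})$ consists of $a$ and all probes. For these actions $z'$ looks like the idle outcome, so it is silent, and no auditable set contains a covert probe. The report ``$z$'' is quiet. Hence $\cA^\circ(\{a\})$ consists of $a$ and the overt probes. So $\cU(\{a\})$ contains the probes of all $Q_j$ and of the $Q_j'$ with $j\ge s$, where $s=0$ for $\cA$ and $s=m-m^\circ$ for $\cA^\circ$. We show that the minority depth is $m-s$. Below, $Q$ also denotes the observation ``the outcome is in $Q$''.

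In a lossless move, $v$ is supported on the idle outcome. If no $Q_j$ sees the move, the same holds for $u$. Hence $M_0$ consists of the observations produced by the idle outcome.

Suppose that $s+i<m$ and that $M_i$ contains no $Q_j$ or $Q_j'$ with $j\ge s+i$, but contains every $Q_j'\in\cO$ with $j<s+i$. The condition on $M_i$ holds for $i=0$. Comparing $Q_j$ with $Q_j'$ shows that a move hidden by $M_i$ has $u(x_j)=v(x_j)$ for all $j>s+i$. In particular $v(x_m)=u(x_m)=0$, so the move is not profitable. Then $gv\ge0$ forces $v(x_j)=0$ for all $j$, and so $u(x_j)=0$ for $j>s+i$. Conversely, for $j\le s+i$ the move from $x_j$ to $y_j$ is hidden by $M_i$. Thus $M_{i+1}$ contains the observations $Q_j,Q_j'\in\cO$ exactly for $j\le s+i$, and the induction continues. When $s+i=m$, the profitable move from the idle outcome to $x_m$ is hidden.

Finally, the observation $\{x_m\}$ is never masked. If it belongs to $\cO$, every hidden move has $v(x_m)=0$ and is not profitable.
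\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
Lemma~\ref{lem:ladder} gives every pair except $(\infty,\infty)$ and $(0,0)$. Its games have $k\ge1$, so they are not horizon-dependent. Bandits give $(\infty,\infty)$. Two actions with loss vectors $(\frac12,1)$ and $(1,\frac12)$ and no feedback give $(0,0)$. The games with $k\ge1$ are locally observable. Their worst-case bound follows from Theorem~\ref{th:known} and Example~\ref{ex:positive}, applied to the losses $(\one+\ell_b)/2$.
\end{proof}

\section{Proof of the Upper Bounds}

\subsection{From nearly hidden to hidden}

The main lemma turns a pair that is nearly a hidden move into an exact one. Fix $(a,a')$ and $\cU$, and recall that $g=\ell_a-\ell_{a'}$.

\begin{lemma}\label{lem:peel}
For every $C_1$ there is $c>0$, depending only on $C_1$ and the game, such that the following holds. Let $r\ge1$, and let $u,v\in\R_+^d$ satisfy $|u|=|v|$, $\eps:=gv\in(0,1]$, and
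\[
\ell_au\le\frac{C_1}r,\qquad\ell_av\le C_1,\qquad H_b(u,v)\le\begin{cases}C_1/r&\text{for }b\in\cU(\{a\}),\\ C_1\eps/r&\text{for local }b.\end{cases}
\]
If $cr\eps\ge2$ and $(cr\eps)^{2^{j+1}}\ge r$, then $M_j$ hides a profitable move $(u',v')$. If also $\ell_{a'}v\le C_1/r$, the move can be chosen with $\ell_{a'}v'=0$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $C_1$ but not on $c$. Choose signs $\varsigma_o=\pm1$ with $\varsigma_oS_o(v-u)\ge0$. Then $(u,v)$ lies in the polyhedral cone
\[
\{(u',v')\ge0:\ |u'|=|v'|,\ gv'\ge0,\ \varsigma_oS_o(v'-u')\ge0\text{ for all }o\}.
\]
There are finitely many such cones. Fix a finite set of generators for each, and write $(u,v)=\sum_it_i(u_i,v_i)$ with $t_i\ge0$. Each of the functions $\ell_au$, $\ell_av$, $\ell_{a'}v$, $gv$, $S_ou$ and $|S_o(v-u)|$ is linear and nonnegative on the cone. So each such function $f$ satisfies
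\begin{equation}\label{eq:max}
f(u,v)\asymp\max\{t_i:f(u_i,v_i)>0\},
\end{equation}
where an empty maximum is zero. In particular some index $i^*$ has $gv_{i^*}>0$ and $t_{i^*}\gtrsim\eps$.

Call $i$ \emph{heavy} if $t_i\ge t_{i^*}$. A heavy index has $t_i\gtrsim\eps\ge2/(cr)$. For small $c$, \eqref{eq:max} then gives $\ell_au_i=0$, so $(u_i,v_i)$ is a move. Under the extra hypothesis it also gives $\ell_{a'}v_i=0$. Moreover there is a constant $C_2\ge1$ such that $t_i\ge C_2$ implies $\ell_av_i=0$.

Suppose that $o=(b,\sigma)\in\cO$ sees a heavy move $i$. By \eqref{eq:max} and \eqref{eq:hel},
\[
t_i\lesssim\sqrt{S_ou\cdot H_b(u,v)}+C_1/r ,
\]
and the last term can be absorbed in the left side if $c$ is small. Apply \eqref{eq:max} to $S_ou$. For a constant $c_2\le1$ we get an index $i'$ with $S_ou_{i'}>0$ and
\[
t_{i'}\ge c_2rt_i^2,\qquad\text{and even}\quad t_{i'}\ge c_2rt_i^2/\eps\gtrsim r\eps\quad\text{if $b$ is local.}
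\]
Put $s_i=c_2rt_i$, so that $s_{i'}\ge s_i^2$. Take $c$ so small that heavy indices have $s_i\ge C_2cr\eps\ge2$, and that $t_{i'}\ge C_2$ whenever $b$ is local. Then $t_{i'}>t_i$, so $i'$ is a heavy move that masks $o$.

By induction in decreasing order of $t_i$, every heavy move with $t_i\ge C_2$ is lossless and hidden by $M_0$. All observations that it masks are therefore in $M_0$.

We now show by induction on $l$ that a heavy move $i$ with $s_i^{2^{l+1}}\ge C_2r$ is hidden by $M_l$. Let $o$ see it, and take $i'$ as above. If $l=0$ or $b$ is local, then $t_{i'}\ge C_2$ and so $o\in M_0$. Otherwise $s_{i'}^{2^l}\ge C_2r$, so $i'$ is hidden by $M_{l-1}$ and $o\in M_l$. Taking $i=i^*$ and $l=j$ proves the lemma.
\end{proof}

\subsection{Finding a good action}

In the next lemma, $k$ denotes the depth for the chosen $\cU$.

\begin{lemma}\label{lem:round}
Suppose that $k\ge1$. There are constants $C_0,r_0$ such that, with $\eps(r)=C_0r^{2^{-k}-1}$, a belief with rates at least $r_0$ has a good action in each of the following cases: $\cU=\cA$ and all rates are equal; or $\cU=\cA^\circ$ and the belief is anchored.
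\end{lemma}

\begin{proof}
Hidden constants will not depend on $C_0$ or $r_0$. We choose $r_0$ last, and so large that $\eps(r_0)\le1$. Suppose that no action is good. Let $a$ be Pareto and optimal at $\nu$, and put $\delta=\Delta_a>0$. Then $\Delta_b=\delta+\gap_b(\nu)$ for all $b$.

\medskip\noindent\textbf{Choosing one hypothesis.}
The numbers $\kappa_h=q_h\gap_a(\nu_h)/\delta$ sum to $1$. Since \eqref{eq:good} fails for every $b$, the numbers
\[
q_h\Big[1+\frac{\eps(r_h)V(\nu_h)}\delta+\sum_b\frac{r_hH_b(\nu_h,\nu)}{\Delta_b}\Big]
\]
sum to at most $K+2$. Pick $h$ for which this number is at most $(K+2)\kappa_h$. Write $q,\kappa,r,\nu'$ for $q_h,\kappa_h,r_h,\nu_h$, and put $\eps=\eps(r)$ and $\theta=\kappa/(qr)$. Then
\begin{equation}\label{eq:one}
\theta r\gtrsim1,\qquad\gap_a(\nu')=\theta r\delta,\qquad V(\nu')\lesssim\theta r\delta/\eps,\qquad H_b(\nu',\nu)\lesssim\theta\Delta_b .
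\end{equation}
Let $\nu^0$ be the normalized mixture of the laws of smallest rate. These have total probability at least $1/2$ and satisfy $\eps(r_h)\ge\eps$. The failure of \eqref{eq:good} and the convexity of $H_b$ give
\begin{equation}\label{eq:anchor}
\ell_b\nu^0\le2(\delta/\eps+\Delta_b),\qquad H_b(\nu^0,\nu)\le2\Delta_b/r_0 .
\end{equation}

\medskip\noindent\textbf{Bounding cost and noise.}
For a base $P$ let $Y_P=\delta/\eps+\max_{b\in P}\Delta_b$. We claim that
\begin{equation}\label{eq:audit}
\Delta_b\lesssim Y_P\quad\text{and}\quad S_o\nu\lesssim Y_P\qquad\text{for all $b\in\cU(P)$ and all quiet $o=(b,\sigma)$.}
\end{equation}
By \eqref{eq:anchor}, $\nu^0$ has mass $\lesssim Y_P$ outside $Z_P$. If $\cU=\cA$, then $\nu=\nu^0$ and $\Delta_b\le\ell_b\nu$, and the claim follows. If $\cU=\cA^\circ$, let $\Delta_{\max}=\max_{b\in\cU(P)}\Delta_b$. By \eqref{eq:hel} and \eqref{eq:anchor}, the quiet observations in question satisfy $S_o\nu\lesssim Y_P+\Delta_{\max}/r_0$. The same bound then holds for the $\nu$-mass of the outcomes that are not silent for $\cU(P)$. With $\pi$ from the definition of an auditable set,
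\[
\Delta_{\max}\lesssim\sum_b\pi_b\Delta_b\le\max_{b\in P}\Delta_b+\Big(\sum_b\pi_b\ell_b-\ell_P\Big)\nu\lesssim Y_P+\Delta_{\max}/r_0 .
\]
For large $r_0$ this proves \eqref{eq:audit}. We now compare $\theta$ with a small constant $c_1\le1$.

\medskip\noindent\textbf{When the minority is large: $\theta\le c_1$.}
Apply Lemma~\ref{lem:path} from $\nu$ to $\nu'$, and let $w=\nu'-\nu$. Let $\Gamma$ be the largest value of $|(\ell_b-\ell_{b'})w|$ over consecutive actions of the list, attained at the pair $P$. A listed action $b$ is optimal at $\nu+tw$ for some $t\in[0,1]$, so $\gap_b(\nu)\le t(\ell_a-\ell_b)w\le K\Gamma$. For the last listed action $b$ we get $\gap_a(\nu')\le(\ell_a-\ell_b)w\le K\Gamma$. By \eqref{eq:one}, $0<\delta\lesssim\Gamma/(\theta r)\lesssim\Gamma$. Hence the local actions of $P$ have $\Delta_b\lesssim\Gamma$, and
\[
Y_P\lesssim\Gamma\Big(1+\frac1{\theta r\eps}\Big).
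\]
By \eqref{eq:hel}, \eqref{eq:one} and \eqref{eq:audit}, each quiet observation $o$ of an action $b\in\cU(P)$ satisfies $|S_ow|\lesssim\sqrt{Y_P\theta\Delta_b}+\theta\Delta_b$. If $P$ has tie depth $\infty$, then $\Gamma$ is a fixed linear combination of the numbers $S_ow$ with $b$ local. Since $r\eps\ge C_0$,
\[
\Gamma\lesssim\sqrt{Y_P\theta\Gamma}+\theta\Gamma\lesssim\Gamma\big(\sqrt{c_1}+C_0^{-1/2}\big).
\]
Otherwise $P$ has tie depth $1$, so $k=1$ and $\eps=C_0/\sqrt r$. Using all of $\cU(P)$, and then $\theta r\gtrsim1$,
\[
\Gamma\lesssim Y_P\sqrt\theta\lesssim\Gamma\Big(\sqrt\theta+\frac1{\sqrt\theta\, r\eps}\Big)\lesssim\Gamma\big(\sqrt{c_1}+C_0^{-1}\big).
\]
Both are impossible if $c_1$ is small and $C_0$ is large. We fix such a $c_1$.

\medskip\noindent\textbf{When the minority is small: $\theta>c_1$.}
Let $a'$ be optimal at $\nu'$, and put
\[
(u,v)=\frac{\eps}{\theta r\delta}\,(\nu^0,\nu').
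\]
By \eqref{eq:one} and \eqref{eq:anchor} we have $gv=\eps$, $\ell_av\lesssim1$ and $\ell_au\lesssim1/r$. The triangle inequality gives $H_b(\nu^0,\nu')\lesssim\theta\Delta_b$, so $H_b(u,v)\lesssim\eps\Delta_b/(r\delta)$. For the base $\{a\}$, local actions have $\Delta_b=\delta$, and actions in $\cU(\{a\})$ have $\Delta_b\lesssim\delta/\eps$ by \eqref{eq:audit}. So Lemma~\ref{lem:peel} applies, with $C_1$ independent of $C_0$. If $C_0\ge2/c$, then $cr\eps\ge2r^{2^{-k}}$. A profitable move is then hidden by $M_{k-1}$ if $k$ is finite, and by some $M_j$ if $k=\infty$. This contradicts the definition of $k$.
\end{proof}

The next lemma covers depth zero.

\begin{lemma}\label{lem:linear}
If the game is not horizon-dependent, there is a constant $r$ such that, with $\eps\equiv r$, every belief with all rates equal to $r$ has a good action.
\end{lemma}

\begin{proof}
Label each hypothesis by an action optimal at its law, and merge hypotheses with the same label. This preserves $\Delta_b$ and $\sum_hq_hV(\nu_h)$, and does not increase $\sum_hq_hH_b(\nu_h,\nu)$. So we may index hypotheses by their labels. Suppose that no action is good.

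Let $b_0$ be the most likely label, and let $Z\supseteq Z_{b_0}$ be a maximal zero set. A Pareto action $a$ that is optimal at $\one_Z$ has $Z_a=Z$. Put $Y=\ell_a\nu\ge\Delta_a>0$. Every $b\in\cA(\{a\})$ has $\Delta_b\le\ell_b\nu\lesssim Y$. Choose $a'$ with $q_{a'}\ell_a\nu_{a'}\ge Y/K$, and let $(u,v)=(q_{a'}/Y)(\nu_{b_0},\nu_{a'})$. Since $q_{a'}\le q_{b_0}$, the failure of \eqref{eq:good} gives
\[
\ell_au\lesssim\ell_{b_0}u\le1/r,\qquad\ell_{a'}v\le1/r,\qquad H_b(u,v)\lesssim1/r\quad\text{for }b\in\cA(\{a\}).
\]
Also $1/K\le\ell_av\le1$, so $1/(2K)\le gv\le1$ once $r\ge2K$. For large $r$, Lemma~\ref{lem:peel} with $j=0$ shows that the game is horizon-dependent.
\end{proof}

\subsection{Putting the pieces together}

Lemmas~\ref{lem:linear} and~\ref{lem:reduce}(a) give $R_T\lesssim L_T^*+\log N$ with no knowledge of $L_T^*$. This settles depth zero in both theorems.

For $k\ge1$, Lemmas~\ref{lem:round} and~\ref{lem:reduce}(a) give $R_T\le C_0r^{2^{-k}-1}L^*+rn$ for any chosen $r\ge r_0$. The choice $r=\max\{r_0,(L^*/n)^{\alpha_k}\}$ proves the upper bound in Theorem~\ref{th:known}(a).

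For $k^\circ\ge1$, use Lemma~\ref{lem:reduce}(b). Since $L_T^*\le T$, one of its rates is within a factor $2$ of $\max\{r_0,(L_T^*/n)^{\alpha_{k^\circ}}\}$. This proves the upper bound in Theorem~\ref{th:unknown}.

\section{Proof of the Lower Bounds}

Throughout this section $n=\log N$.

\subsection{Random experts}

An \emph{instance} is a triple $(u,v,B)$ with $u,v\in\R_+^d$, $|u|=|v|>0$ and $B\ge1$. Put $\nu_0=u/|u|$ and $\nu_1=v/|v|$. The instance defines the following adversary.
\begin{itemize}
\item In each round, each expert $e$ draws an independent bit $\beta_t^e$, equal to $1$ with probability $1/(B+1)$. On bit $\beta$ it advises a fixed action that is optimal at $\nu_\beta$. The player may see all the bits.
\item An expert $e^*$ is drawn uniformly at the start and kept secret. The outcome $x_t$ is drawn from $\nu_\beta$, where $\beta=\beta_t^{e^*}$.
\end{itemize}
Let $\nu=(B\nu_0+\nu_1)/(B+1)$ and
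\[
\mu=(B+1)|u|,\qquad\Lambda=BV(u)+V(v),\qquad\Delta_b=B\gap_b(u)+\gap_b(v).
\]
Let $I_b$ be $\mu$ times the mutual information between the bit of $e^*$ and the signal of action $b$. Mutual information is at most the mean divergence from any fixed law, here the signal law under $\nu_0$. It is also at most the entropy of the bit. Since $\KL\le\chi^2$, we get
\begin{equation}\label{eq:info}
I_b\le\sum_\sigma\frac{(S_{b\sigma}(v-u))^2}{S_{b\sigma}u},\qquad I_b\le|u|\,\big(1+\log(B+1)\big),
\end{equation}
with the convention $0/0=0$.

Let $R$ be the expected regret against $e^*$, and let $p_b$ be the expected fraction of rounds in which $b$ is played. Given $e^*=e$, expert $e$ has expected loss $T\Lambda/\mu$. Conditioning on a suitable value of $e^*$ therefore gives an adversary with $R_T\ge R$ and $L_T^*\le T\Lambda/\mu$.

\begin{lemma}\label{lem:random}
Let $N\ge(2KT)^4$ and $n\ge8$. For every player there are numbers $0\le\tilde p_b\le p_b$ with
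\[
R+1\ge\frac T\mu\sum_b\tilde p_b\Delta_b\qquad\text{and}\qquad\sum_b\tilde p_b\Big(1+\frac{TI_b}{\mu n}\Big)\ge\frac14 .
\]
\end{lemma}

\begin{proof}
Define
\[
W_t(e)=\prod_{s<t}\frac{S_{a_s\sigma_s}\nu_{\beta_s^e}}{S_{a_s\sigma_s}\nu}.
\]
Let $\tau$ be the first $t\le T$ with $W_t(e^*)>\sqrt N$, or $T+1$ if there is none. Let $T\tilde p_b$ be the expected number of rounds $t<\tau$ with $a_t=b$.

Let $f(b,\beta)$ have mean $\bar f(b)$ and second moment at most $4$ over a random bit $\beta$. We claim that
\begin{equation}\label{eq:cover}
\Big|\E\big[\one\{t<\tau\}\big(f(a_t,\beta_t^{e^*})-\bar f(a_t)\big)\big]\Big|\le2KN^{-1/4}\le1/T .
\end{equation}
Let $\E_0$ refer to outcomes drawn from $\nu$ independently of the bits. Given $e^*=e$, the law of everything the player has seen and done, up to and including $a_t$, has density $W_t(e)$ with respect to this model. Put $\tilde W_t(e)=W_t(e)\one\{\max_{s\le t}W_s(e)\le\sqrt N\}$. The expectation in \eqref{eq:cover} equals $\E_0G_{a_t}$, where
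\[
G_b=\frac1N\sum_e\tilde W_t(e)\big(f(b,\beta_t^e)-\bar f(b)\big).
\]
Given the earlier rounds, the summands are independent and centered. Also $\E_0\tilde W_t(e)^2\le\sqrt N\,\E_0W_t(e)=\sqrt N$. So $\E_0G_b^2\le4N^{-1/2}$, and \eqref{eq:cover} follows from $|G_{a_t}|\le\sum_b|G_b|$.

First take $f(b,\beta)=\gap_b(\nu_\beta)$. We have $R=\E\sum_tf(a_t,\beta_t^{e^*})$, and the terms are nonnegative. Keeping those with $t<\tau$ gives the first inequality.

Next let $f(b,\beta)$ be the divergence between the signal laws of $b$ under $\nu_\beta$ and $\nu$. It lies in $[0,\log(1/\PP(\beta))]$, so its second moment is at most $4$. Its mean is $I_b/\mu$. By \eqref{eq:cover},
\[
\frac T\mu\sum_b\tilde p_bI_b\ge\E\log W_\tau(e^*)-1\ge\frac n2\PP(\tau\le T)-2 .
\]
The last step bounds the negative part of $\log W_\tau(e^*)$ by $1/W_\tau(e^*)$, whose mean is at most $1$. Finally $\sum_b\tilde p_b\ge\PP(\tau>T)$. The second sum in the lemma is therefore at least $1/2-2/n\ge1/4$.
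\end{proof}

\subsection{Hard instances}

In the next lemma, $k$ again denotes the depth for the chosen $\cU$.

\begin{lemma}\label{lem:hard}
There are a base $P$ and a constant $C_3\ge0$ such that, for all $r\ge1$ and $D\ge r^2$, some instance has the following properties, where $\eps=r^{2^{-k}-1}$.
\begin{enumerate}
\item[(i)] $\Lambda\lesssim1$ and $1\lesssim\mu\lesssim r^{C_3}D$, and $I_b\lesssim r^{C_3}\log(2D)$ for all $b$.
\item[(ii)] $\Delta_b\gtrsim\eps+rI_b$ for $b\in\cU(P)$, and $\Delta_b\gtrsim D$ for $b\notin\cA(P)$.
\item[(iii)] $\nu_0(x)\gtrsim D/\mu$ for $x\in Z_P$. Either $B=1$, the same bound holds for $\nu_1$, and the two advised actions form $P$; or $B\ge D$ and $P$ is the action advised on bit $0$.
\end{enumerate}
If the game is horizon-dependent and $\cU=\cA$, the instance can be chosen with $\Lambda=0$.
\end{lemma}

\begin{proof}
Below $\eta>0$ is a small constant, and $\omega$ is a witness for $P$. By Lemma~\ref{lem:path}, a nontrivial game has a pair of neighbors. So $k$ is a tie depth or a finite minority depth.

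\medskip\noindent\textbf{Ties.}
Let $P=\{a,a'\}$ have tie depth $k$, and put $g=\ell_a-\ell_{a'}$. Let $\cB$ be empty if $k=\infty$, the set of local actions if $k=1$, and $\cU(P)$ if $k=0$. There is a vector $w$ with $\one w=0$, $gw=1$, and $S_ow=0$ for all quiet observations of actions in $\cB$. For $k=\infty$ this holds because $g\ne0$ and $g\omega=0$. For $k\le1$, the vector $g$ is outside the span of these $S_o$, and adding $\one$ to them does not change this. Indeed, if $Z_P=\emptyset$ then $\one$ is already in the span, and otherwise $g$ and these $S_o$ vanish on $Z_P$ while $\one$ does not. Take $B=1$ and
\[
u=\omega+D\one_{Z_P}-\eta\eps w,\qquad v=\omega+D\one_{Z_P}+\eta\eps w .
\]
Then $a$ is optimal at $u$ and $a'$ is optimal at $v$. Local actions have $\Delta_b=\eta\eps$. All other actions have $\Delta_b\gtrsim1$, and those outside $\cA(P)$ have $\Delta_b\gtrsim D$. By \eqref{eq:info}, $I_b\lesssim\eps^2$ for all $b$. For $b\in\cB$ only observations that are not quiet contribute, so $rI_b\lesssim r/D\le\eps$. For the other actions of $\cU(P)$, use $r\eps^2=\eps$ if $k=\infty$ and $r\eps^2=1$ if $k=1$. This proves (ii). Properties (i) and (iii) are immediate.

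\medskip\noindent\textbf{Minorities.}
Let $(a,a')$ have minority depth $k<\infty$, and take $P=\{a\}$. A sum of moves hidden by $M$ is a move hidden by $M$. So there are moves $(u_j,v_j)$, $-s\le j\le k$, as follows.
\begin{itemize}
\item For $j<0$, move $j$ is lossless and hidden by the observations masked by earlier moves. Together these moves mask $M_0$.
\item For $0\le j<k$, move $j$ is hidden by $M_j$ and masks $M_{j+1}\setminus M_j$.
\item Move $k$ is profitable and hidden by $M_k$.
\end{itemize}
Add the move $(u_{k+1},v_{k+1})=(\one_{Z_a},|Z_a|\,v_k/|v_k|)$, where $|Z_a|\ge1$ is the number of outcomes in $Z_a$. Define nonincreasing weights by
\[
t_j=r^{2^{-j}-1}\ \ (0\le j\le k),\qquad t_{k+1}=r^{-2},\qquad t_{j-1}=r^2t_j^2\ \ (j\le0).
\]
Take $B=r^2D$ and
\[
(u,v)=\sum_{j=-s}^{k+1}t_j(u_j,v_j)+\frac\eta B(\omega,\omega).
\]
Action $a$ is optimal at $u$, and we let it be the advice on bit $0$. We have $\Lambda\le B\ell_au+\ell_av\lesssim1$, because the moves of weight above $1$ are lossless. The rest of (i) follows from \eqref{eq:info}, since the weights are fixed powers of $r$. Move $k+1$ gives (iii).

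For (ii), note that $B\gap_b(u)=B\sum_jt_j\ell_bu_j+\eta\,\gap_b(\omega)$. So $\Delta_b\gtrsim1$ for non-local $b$, and $\Delta_b\gtrsim D$ for $b\notin\cA(P)$. For local $b$,
\[
\Delta_b\ge gv\ge\eps\, gv_k-\eta|\omega|/B\gtrsim\eps .
\]
We now bound the term of $o\in\cO$ in \eqref{eq:info}. Let $j$ be the first move that $o$ sees, so that the numerator is $\lesssim t_j^2$. If $j\le k$, an earlier move masks $o$, and the term is $\lesssim t_j^2/t_{j-1}$. This equals $r^{-2}$ for $j\le0$ and $1/r$ for $j\ge1$. If $1\le j\le k$ and $o$ belongs to a local action, then $o\in M_0$, and the term is $\lesssim1/t_{-1}=r^{-2}$. If $j=k+1$, then $S_o\one_{Z_a}>0$ or $S_ou_k=S_ov_k>0$. In both cases $S_ou\gtrsim r^{-2}$, and the term is $\lesssim r^{-2}$. Hence $rI_b\lesssim1/r\le\eps$ for local $b$, and $rI_b\lesssim1$ for all $b\in\cU(P)$. This proves (ii).

\medskip\noindent\textbf{Horizon-dependent games.}
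Use the last construction with $k=0$ and $\eta=0$, and with the pair and the move from the definition of horizon-dependence. Lossless moves have $\ell_{a'}v_j=0$, so $\ell_au=\ell_{a'}v=0$ and $\Lambda=0$. By maximality, every $b\in\cA(P)$ has $Z_b=Z_a$, so $\Delta_b\ge\ell_bv_0\gtrsim1$. The other estimates are unchanged.
\end{proof}

\subsection{When $L^*$ is known}

Take $\cU=\cA$ and $D=r^{C_3+2}$ in Lemma~\ref{lem:hard}. Then $\Delta_b\gtrsim\eps+rI_b$ for every action $b$, and $\mu\lesssim r^{2C_3+2}$. Lemma~\ref{lem:random} gives
\begin{equation}\label{eq:lower}
R+1\gtrsim\min\{\eps T/\mu,\ rn\}.
\end{equation}

For Theorem~\ref{th:known}(a), let $r=(L^*/n)^{\alpha_k}$, so that $\eps L^*=rn=(L^*)^{\alpha_k}n^{1-\alpha_k}$. Choose $T\asymp\mu L^*$ with $T\Lambda/\mu\le L^*$. This $T$ is polynomial in $L^*$, so $N\ge(2KT)^4$ if $c$ is small. Now \eqref{eq:lower} is the required bound, and the term $1$ is absorbed because $rn\ge C$.

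For Theorem~\ref{th:known}(b), we have $\Lambda=0$ and $\eps=1$. Choose $r\asymp(T/n)^{1/(2C_3+3)}$ with $r\ge1$ and $T/\mu\ge rn$. Then \eqref{eq:lower} gives $R\gtrsim rn$. This completes the proof of Theorem~\ref{th:known}.

\subsection{When $L^*$ is unknown}\label{sec:unknown}

Take $\cU=\cA^\circ$ and the base $P$ of Lemma~\ref{lem:hard}. The idea is that the adversary could make an action outside $\cA^\circ(P)$ very costly without being noticed. A player whose regret is always sublinear in $L_T^*$ must therefore almost never use such an action.

\medskip\noindent\textbf{Ordering the unaudited actions.}
Let $\cB\supsetneq\cA^\circ(P)$, so that $\cB$ is not auditable. By Farkas' lemma there is a probability vector $y$, supported on outcomes silent for $\cB$, such that $(\ell_b-\ell_P)y\ge0$ for all $b\in\cB$, with strict inequality for some $b$. These outcomes are also silent for the auditable set $\cA^\circ(P)$, so equality holds for all $b\in\cA^\circ(P)$. Start from $\cB_1=[K]$ and remove one action with strict inequality at a time. This lists the actions outside $\cA^\circ(P)$ as $b_1,\dots,b_s$. With $\cB_l=[K]\setminus\{b_1,\dots,b_{l-1}\}$, we get laws $y_l$ on outcomes silent for $\cB_l$ such that
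\begin{equation}\label{eq:farkas}
(\ell_b-\ell_P)y_l\ge0\quad\text{for }b\in\cB_l,\qquad(\ell_{b_l}-\ell_P)y_l>0 .
\end{equation}
If $s\ge1$ then $Z_P\ne\emptyset$, since otherwise no outcome is silent.

\medskip\noindent\textbf{The instance.}
Suppose that a player ensures $R_T\le(1+L_T^*)^\alpha\,\mathrm{polylog}(NT)$ with $0\le\alpha<\alpha_{k^\circ}$. Let $L\to\infty$. In Lemma~\ref{lem:hard} take $r=L^{\alpha_{k^\circ}}$, so that $\eps L=r$, and $D=L^\gamma$ for a large constant $\gamma$. Let $T=\lceil\mu L\rceil$ and $N=(2KT)^4$. The notation $\tilde O$ hides constants and powers of $\log L$. Put $\bar p_l=\sum_{i<l}p_{b_i}$.

\begin{lemma}\label{lem:rare}
For $1\le l\le s$ and $L\le X\le\sqrt D$, we have $p_{b_l}\le\tilde O(X^{\alpha-1})+O(\zeta)$, where $\zeta=\sqrt{X\bar p_l+X^2/D}$.
\end{lemma}

\begin{proof}
Modify the adversary so that in each round, independently with probability $\rho=X/T$, the outcome is drawn from $y_l$. Property (iii) gives $\mu\gtrsim D$, so $\rho\le1/2$ for large $L$.

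Fix the action and the bit of $e^*$ in one round. Let $F$ be the original signal law and $G$ the signal law under $y_l$. Then
\[
\KL\big(F\,\|\,(1-\rho)F+\rho G\big)\le\min\Big\{2\rho,\ 2\rho^2\sum_\sigma G(\sigma)^2/F(\sigma)\Big\}.
\]
We use the first bound when the action is outside $\cB_l$. In the second case of (iii) we also use it when the bit is $1$, which has probability at most $1/D$. In all other rounds $G$ is supported on observations that are not quiet. These have $F(\sigma)\gtrsim D/\mu$ by (iii), and the second bound is $\lesssim\rho^2\mu/D$. By the chain rule, the divergence of the original interaction from the modified one is
\[
\lesssim X\bar p_l+X/D+T\rho^2\mu/D\lesssim\zeta^2 .
\]
By Pinsker's inequality, the fractions $p_b'$ in the modified interaction satisfy $|p_b'-p_b|\lesssim\zeta$.

In the modified interaction, $e^*$ has expected loss $\lesssim L+X\lesssim X$, whatever its identity. So the regret against $e^*$ is $\tilde O(X^\alpha)$. The unmodified rounds contribute a nonnegative amount to this regret. By (iii), the mean loss vector of the advice is within $1/D$ of $\ell_P$ in each coordinate. By \eqref{eq:farkas}, the modified rounds therefore contribute at least
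\[
X\Big(p_{b_l}'\,(\ell_{b_l}-\ell_P)y_l-\sum_{i<l}p_{b_i}'-\frac1D\Big).
\]
Since $\bar p_l\le\zeta$ and $1/D\le\zeta$, the lemma follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:unknown}]
Let $\kappa_1=1$ and $\kappa_{l+1}=(1-\alpha)\kappa_l/7$, and take $\gamma=(C_3+3)/\kappa_{s+1}$. We show by induction that $\bar p_l\le D^{-\kappa_l}$ for large $L$. This holds for $\bar p_1=0$. For the induction step, apply Lemma~\ref{lem:rare} with $X=D^{\kappa_l/3}\ge L$. Then $\zeta\lesssim D^{-\kappa_l/6}$ and $X^{\alpha-1}=D^{-(1-\alpha)\kappa_l/3}$, so $\bar p_{l+1}\le D^{-\kappa_{l+1}}$ for large $L$.

The actions outside $\cA^\circ(P)$ thus have total fraction at most $L^{-C_3-3}$. By (i), they contribute $o(1)$ to the second sum in Lemma~\ref{lem:random}. Since $T/\mu\asymp L$, we get $\sum_{b\in\cA^\circ(P)}\tilde p_b(1+LI_b)\gtrsim1$. By (ii),
\[
R+1\gtrsim L\sum_{b\in\cA^\circ(P)}\tilde p_b(\eps+rI_b)=r\sum_{b\in\cA^\circ(P)}\tilde p_b(1+LI_b)\gtrsim L^{\alpha_{k^\circ}} .
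\]
But $e^*$ has expected loss $T\Lambda/\mu\lesssim L$, so the player's guarantee gives $R\le\tilde O(L^\alpha)$. This is a contradiction for large $L$.
\end{proof}

\end{document}
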